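\documentclass[11pt]{article}
\usepackage[a4paper,margin=2.7cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}

\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\renewcommand{\P}{\mathbb P}
\newcommand{\de}{\delta}
\newcommand{\eps}{\varepsilon}
\newcommand{\la}{\lambda}
\newcommand{\om}{\omega}
\newcommand{\ga}{\gamma}
\newcommand{\di}{\mathrm d}
\newcommand{\ti}{\tilde}
\renewcommand{\labelenumi}{{\rm(\roman{enumi})}}

\title{The limiting shape of a full order book}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider the Stigler-Luckock model of an order book. We assume that demand and supply are continuous and strictly monotone, and that the competitive window lies in the interior of the price range. In the steady state, orders pile up at both edges of this window. Formentin and Swart conjectured that the piles have the same limiting shape as a full mailbox, which is described by the convex hull of Brownian motion. We prove this conjecture, jointly in price and time and for both edges at once. The two edges are driven by Brownian motions with an explicit correlation $\rho$, which is always negative. The probability that the bid-ask spread covers almost the whole window obeys a power law with exponent $\pi/\arccos(-\rho)$. Unlike the shape, this exponent is not universal: it takes every value in $(2,\infty)$, and is about $3.165$ for uniform prices. We also show that the model restricted to the window is transient.
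\end{abstract}

\noindent\emph{Keywords:} self-organized criticality, Stigler-Luckock model, limit order book, Brownian motion in a wedge.\\
\emph{MSC:} 82C27, 60K35, 60F17, 60K25.

\section{Introduction}

\subsection{Description of the model}

The Stigler-Luckock model describes the unmatched orders in a market for a single asset. It goes back to Stigler \cite{Sti64} and Luckock \cite{Luc03}, and has been analysed rigorously by Kelly and Yudovina \cite{KY18} and by Swart \cite{Swa18}. Without any tuning of parameters, it develops two critical prices. Our subject is the equilibrium number of orders that wait for execution close to these prices. Formentin and Swart \cite{FS16} solved the corresponding problem for the inbox model of Gabrielli and Caldarelli \cite{GC09}, and conjectured that the order book has the same answer.

Let $\mu_-$ and $\mu_+$ be finite, atomless measures with full support on $[0,1]$. The \emph{demand} and \emph{supply functions}
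\[
\la_-(x):=\mu_-([x,1]),\qquad\la_+(x):=\mu_+([0,x])
\]
are then continuous and strictly monotone. Buy and sell orders arrive as independent Poisson point processes of pairs (price, time), with intensities $\mu_-(\di u)\di t$ and $\mu_+(\di u)\di t$ respectively. In the \emph{uniform model}, both measures are Lebesgue measure.

Let $K=(K_-,K_+)\subset(0,1)$ be an interval. A \emph{book} on $K$ is a pair $X=(X^-,X^+)$ of subsets of $K$, whose elements are called \emph{bids} and \emph{asks}. We require that every bid is lower than every ask, and that each $x\in K$ has only finitely many bids above it and finitely many asks below it. Let $M^-$ be the highest bid and $M^+$ the lowest ask, with $M^\pm:=K_\pm$ if $X^\pm=\emptyset$. The \emph{model on $K$} is the right-continuous Markov process $(X_t)_{t\geq0}$ that evolves as follows.
\begin{enumerate}
\item A buy order with price $u\geq M^+$ removes the lowest ask, if there is one. A buy order with price $u<M^+$ becomes a bid if $u\in K$ and is discarded otherwise.
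\item A sell order with price $u\leq M^-$ removes the highest bid, if there is one. A sell order with price $u>M^-$ becomes an ask if $u\in K$ and is discarded otherwise.
\end{enumerate}
The choice $K=(0,1)$ gives Luckock's original process, which we call the \emph{full model}.

\subsection{The critical prices}

For $0<K_-<K_+<1$, set
\[
\Lambda_\pm(K):=\frac1{\la_\pm(K_-)\la_\pm(K_+)}-\int_K\frac{\di\mu_\pm}{\la_\mp\la_\pm^2}.
\]
The model on $K$ is positive recurrent if and only if both numbers are positive \cite[Prop.~2 and Thm~3]{Swa18}. \emph{Throughout the paper, we assume that there is an interval $J=(a,b)$ with}
\begin{equation}\label{window}
0<a<b<1\quad\mbox{and}\quad\Lambda_-(J)=\Lambda_+(J)=0.
\end{equation}
This interval is the \emph{competitive window}. By \cite[Section~1.5]{Swa18} it is unique, and it exists, for example, if $\mu_\pm$ have densities bounded away from zero and infinity. Integrating $\di(1/(\la_-\la_+))$ over $J$ shows that
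\[
\la_-(a)=\la_+(b)=:V.
\]
In the uniform model, $J\approx(0.218,0.782)$. We call the model on $J$ the \emph{window model}.

We measure distances from the edges of $J$ in units of demand and supply. For $\de\geq0$, define a truncated book by
\[
X^{[\de]}:=\big(\{x\in X^-:\la_-(x)<V-\de\},\ \{x\in X^+:\la_+(x)<V-\de\}\big).
\]
Let $N^-_\de(X)$ and $N^+_\de(X)$ be its numbers of bids and asks, and let $N_\de:=N^-_\de+N^+_\de$. For $\de<V$, define $a_\de,b_\de$ by $\la_-(a_\de)=V-\de=\la_+(b_\de)$. Then $X^{[\de]}$ consists of the bids above $a_\de$ and the asks below $b_\de$.

The next statement, anticipated in \cite[Section~1.6]{Swa18}, provides the steady state that our theorems are about.

\begin{proposition}[Steady state]\label{P:steady}
The window model has a unique invariant law $\nu$. Let $X$ be the window model started from any book, or the full model started from a finite book. Then for each $\de>0$, the law of $X_t^{[\de]}$ converges in total variation, as $t\to\infty$, to the law of $X^{[\de]}$ under $\nu$.
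\end{proposition}

\subsection{The limiting shape near the critical prices}

By \cite[Thm~2]{FS16}, the rescaled equilibrium number of tasks in the inbox whose priority is at rescaled distance at least $s$ above the critical point converges in law to
\begin{equation}\label{mailbox}
H_s:=\sup_{t\geq0}\,(B^0_t-st)\qquad(s>0),
\end{equation}
where $B^0$ is a standard Brownian motion. This function encodes the concave majorant of $B^0$, which was described by Groeneboom \cite{Gro83}.

To describe the limit for the order book, we need some constants. Put
\[
m_-:=\la_-(b),\qquad m_+:=\la_+(a),\qquad\theta:=\frac{m_+}{m_-+m_+}.
\]
By (\ref{window}), the measures $\alpha_\pm(\di x):=Vm_\pm\,\mu_\pm(\di x)/(\la_\mp(x)\la_\pm(x)^2)$ on $J$ have total mass one. Define
\begin{equation}\label{Sigma}
\begin{aligned}
\kappa&:=\theta(1-\theta)\,(\alpha_-\otimes\alpha_+)\big(\{(x,y):x<y\}\big),\\
\Sigma&=\begin{pmatrix}\sigma_-^2&\rho\sigma_-\sigma_+\\ \rho\sigma_-\sigma_+&\sigma_+^2\end{pmatrix}
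:=2V\begin{pmatrix}\theta^2+\kappa&\kappa-\theta(1-\theta)\\ \kappa-\theta(1-\theta)&(1-\theta)^2+\kappa\end{pmatrix}.
\end{aligned}
\end{equation}
Since $\alpha_\pm$ have full support, $0<\kappa<\theta(1-\theta)$, and hence $-1<\rho<0$.

Let $B=(B^-_t,B^+_t)_{t\in\R}$ be a two-sided planar Brownian motion with $B_0=0$ and covariance matrix $\Sigma$. Let $(X_t)_{t\in\R}$ be the stationary window model. For $\eps>0$, $s>0$ and $t\in\R$, set
\[
H^{\eps,\pm}(s,t):=\eps N^\pm_{\eps s}(X_{t/\eps^2}),\qquad
H^\pm(s,t):=\sup_{u\leq t}\big(B^\pm_t-B^\pm_u-s(t-u)\big).
\]

\begin{theorem}[Limiting shape at both edges]\label{T:shape}
For each sequence $\eps_n\downarrow0$, the pairs $(H^{\eps_n,-},H^{\eps_n,+})$ can be coupled with $B$ so that for every compact $D\subset(0,\infty)\times\R$,
\[
\max_\pm\sup_{(s,t)\in D}\big|H^{\eps_n,\pm}(s,t)-H^\pm(s,t)\big|\longrightarrow0\quad\mbox{in probability.}
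\]
In particular, for either sign, the function $s\mapsto H^{\eps,\pm}(\sigma_\pm^2s,0)$ converges in law, as $\eps\downarrow0$, to the mailbox shape (\ref{mailbox}).
\end{theorem}

The last statement is the conjecture of \cite{FS16} for the Stigler-Luckock model; see also \cite[Section~2.3]{PS18}. Locally uniform convergence implies convergence in the vague topology used in \cite{FS16}.

Formentin and Swart also asked, for the inbox, whether rescaling time leads to a Markov process of shapes. Theorem~\ref{T:shape} shows that it does for the order book. Indeed, for $u\leq t$,
\[
H^\pm(s,t)=\big(H^\pm(s,u)+B^\pm_t-B^\pm_u-s(t-u)\big)\vee\sup_{v\in[u,t]}\big(B^\pm_t-B^\pm_v-s(t-v)\big),
\]
so $t\mapsto H^\pm(\,\cdot\,,t)$ is a stationary Markov process.

\subsection{A non-universal critical exponent}

Luckock's equation, recalled in (\ref{Luckock}) below, gives the laws of $M^-$ and $M^+$ separately. It shows that $\nu[M^-\leq a_\de]$ and $\nu[M^+\geq b_\de]$ are both of order $\de$. No formula is known for the joint law, as noted in \cite[Section~2]{KY18} and \cite[Section~1.2]{Swa18}. Our second theorem determines its critical exponent. Set
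\[
\ga:=\frac\pi{\arccos(-\rho)}>2.
\]

\begin{theorem}[Critical exponent and transience]\label{T:exp}\mbox{}
\begin{enumerate}
\item One has $\nu\big[M^-\leq a_\de\mbox{ and }M^+\geq b_\de\big]=\de^{\ga+o(1)}$ as $\de\downarrow0$.
\item The window model started from the empty book satisfies
\[
\P[X_t\mbox{ is empty}]=t^{-\ga/2+o(1)}\qquad\mbox{as }t\to\infty.
\]
\item In the window model and in the full model, started from any finite book, the number of orders in $J$ tends to infinity a.s. In particular, the window model is transient.
\end{enumerate}
\end{theorem}

If $\mu_\pm$ have densities bounded away from zero and infinity, then part~(i) gives the tail of the spread: $\nu[M^+-M^-\geq b-a-h]=h^{\ga+o(1)}$ as $h\downarrow0$.

\begin{proposition}[Values of the exponent]\label{P:values}
Every $\ga\in(2,\infty)$ occurs for some choice of $\mu_\pm$. In the uniform model, $\theta=1/2$, $V=1/z$ where $e^{-z}=z-1$, and
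\[
\kappa=\tfrac14V^2(1-V)^2\big(4z+4\sinh z-z^2\big).
\]
Numerically, $\kappa\approx0.0733$, $\sigma_\pm^2\approx0.506$, $\rho\approx-0.546$ and $\ga\approx3.165$.
\end{proposition}

\subsection{Discussion and overview}

Each edge of the window, viewed on its own, has the scaling limit of the inbox. Viewed together, the edges have a critical exponent that varies with demand and supply. They also differ from the inbox in their recurrence. At their critical points, the inbox and the canyon model of \cite{Swa17} are null recurrent. For the order book, the criterion of \cite{Swa18} leaves the borderline case undecided, and null recurrence is conjectured at the end of that paper. Theorem~\ref{T:exp} shows that the window model is in fact transient.

The proof in \cite{FS16} rests on the fact that the number of tasks above a given priority is a reflected random walk. As its authors point out, the order book has no such structure: neither $N^\pm_\de(X_t)$ nor $X_t^{[\de]}$ is Markov. We work instead with weighted counts of orders. This tool is due to Swart \cite{Swa17,Swa18}, who credits a discussion with Formentin. Up to normalization, our weights are the ones from which he builds a Lyapunov function in \cite{Swa18}, taken at the critical interval. We cut them off at distance $\de$ from the edges, which creates a drift close to $-\de$. A third weighted count then yields the covariance.

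The weights also explain the sign of $\rho$. Each order changes the two weighted counts by $\pm(w,w-1)$ with $0\leq w\leq1$, so the counts never move in the same direction.

Several other ideas are borrowed. Reducing a critical queue to a few workloads is known as state space collapse \cite{Whi71,Bra98}. The monotonicity in Lemma~\ref{L:mon} is a variant of \cite[Lemma~3.1]{KY18}. The exponent of Brownian motion in a wedge is due to Spitzer \cite{Spi58}, and reflected Brownian motion in a wedge was analysed in \cite{VW85,Wil85}. Cont and de Larrard \cite{CL12} used Brownian motion in a quadrant for a different order book model, which follows only the queues at the best quotes and takes their correlation from the input. Here the correlation is generated by the matching rule.

We do not know whether the $o(1)$ terms in Theorem~\ref{T:exp} can be replaced by constant factors when $\mu_\pm$ have smooth densities. We treat neither discrete prices nor the other models named in the conjecture of \cite{FS16}.

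Subsection~\ref{S:weights} introduces the weighted counts. Theorem~\ref{T:shape} is proved in Subsection~\ref{S:diff}, and Theorem~\ref{T:exp} and Proposition~\ref{P:values} in Subsection~\ref{S:exp}. The lemmas stated along the way are proved in Subsection~\ref{S:lemmas}. Subsection~\ref{S:erg} proves Proposition~\ref{P:steady}; of the earlier results it uses only Lemma~\ref{L:balance}.

\section{Proofs}

We write $c,C$ for positive constants that may change from line to line. Unless stated otherwise, they depend only on $\mu_\pm$. Reflecting the price axis exchanges bids and asks, so we often treat only one sign.

\subsection{Weighted counts}\label{S:weights}

For $x\in[0,1]$, let
\[
P(x):=(1-\theta)\,\alpha_+\big(J\cap(x,1)\big),\qquad Q(x):=\theta\,\alpha_-\big(J\cap(0,x)\big),
\]
and put $p:=\theta+P$, $q:=\theta-Q$ and $S:=P+Q=p-q$. These functions are continuous, and constant on $[0,a]$ and on $[b,1]$. The function $p$ decreases from $1$ to $\theta$, while $q$ decreases from $\theta$ to $0$. Reflection exchanges $p$ and $1-q$. Note that $\kappa=\int_JP\,\di Q$.

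\begin{lemma}[Balance identities]\label{L:balance}
On $[a,b]$ one has $S=c_0/(\la_-\la_+)$, where $c_0:=\theta Vm_-=(1-\theta)Vm_+$, and
\begin{equation}\label{dPQ}
\la_+\,\di P=-S\,\di\mu_+,\qquad\la_-\,\di Q=S\,\di\mu_-.
\end{equation}
Moreover, for all $x,y\in[a,b]$,
\begin{equation}\label{balance}
\int_a^yp\,\di\mu_-+q(y)\la_-(y)=\theta V=\int_x^bq\,\di\mu_++p(x)\la_+(x).
\end{equation}
\end{lemma}

\begin{proof}
We have $\di P=-c_0\,\di\mu_+/(\la_-\la_+^2)$ and $\di Q=c_0\,\di\mu_-/(\la_+\la_-^2)$. Hence $S$ and $c_0/(\la_-\la_+)$ have the same differential. Both equal $1-\theta$ at $a$, so they agree, and (\ref{dPQ}) follows. By (\ref{dPQ}), the two outer expressions in (\ref{balance}) have differential zero. Now evaluate them at $y=a$ and $x=b$.
\end{proof}

Until the end of Subsection~\ref{S:lemmas}, we consider the model on an interval $K\supset J$. The case $K\neq J$ is needed only for the full model in Theorem~\ref{T:exp}~(iii). Put
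\[
\om:=(\mu_-+\mu_+)(K\setminus J),\qquad\eta(\de):=(1-p(a_\de))\vee q(b_\de),\qquad m:=m_-\wedge m_+.
\]
Then $\eta(\de)\downarrow0$ as $\de\downarrow0$. We always take $\om\leq\om_1$ and $0\leq\de\leq\de_1$, for small constants $\om_1,\de_1>0$ with $a_{\de_1}<b_{\de_1}$ that are fixed below. The value $\de=0$ is used only for finite books.

For bounded functions $\phi,\psi$, write
\[
\langle\phi,\psi\rangle_\de(X):=\sum_{x\in X^-,\ x>a_\de}\phi(x)+\sum_{x\in X^+,\ x<b_\de}\psi(x).
\]
Our weighted counts and their common remainder are
\[
F^-_\de:=\langle p,-q\rangle_\de,\qquad F^+_\de:=\langle p-1,1-q\rangle_\de,\qquad R_\de:=\langle1-p,q\rangle_\de.
\]
The definitions give
\begin{equation}\label{FNR}
F^\pm_\de=N^\pm_\de-R_\de,\qquad0\leq R_\de\leq N_\de,\qquad R_\de\leq\eta(\de')N_\de+N_{\de'}\quad(\de\leq\de'\leq\de_1).
\end{equation}

\begin{lemma}[Comparison with the number of orders]\label{L:comp}
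Let $\Phi_\de:=F^-_\de\vee F^+_\de$ and $c_1:=\frac12\min S>0$. Then $c_1N_\de\leq\Phi_\de\leq N_\de$.
\end{lemma}

\begin{proof}
The upper bound follows from (\ref{FNR}). For the lower bound, take $z\in[M^-,M^+]$ and $w:=(p(z)+q(z))/2\in(0,1)$. Then
\[
\Phi_\de\geq(1-w)F^-_\de+wF^+_\de=\langle p-w,w-q\rangle_\de.
\]
Since $p$ and $q$ are nonincreasing, each order in the last expression has weight at least $S(z)/2$.
\end{proof}

Let $G$ be the generator of the model on $K$, and let $I^\pm_\de$ be the indicator of $\{N^\pm_\de=0\}$.

\begin{proposition}[Drift formula]\label{P:drift}
If $\om_1$ is small enough, then
\begin{equation}\label{drift}
GF^\pm_\de=-\de+\ell^\pm I^\pm_\de+e^\pm,
\end{equation}
where $\ell^\pm,e^\pm$ are functions of the book such that, for some constant $C_1$,
\[
m/2\leq\ell^\pm\leq C,\qquad-C_1(\eta(\de)+\om)I^\mp_\de\leq e^\pm\leq2\eta(\de)\de+C_1\om I^\mp_\de.
\]
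\end{proposition}

\begin{proof}
With $x=M^-$ and $y=M^+$, the rules of the model give
\begin{equation}\label{gen}
G\langle\phi,\psi\rangle_\de=\int_{(a_\de,y)}\phi\,\di\mu_-+\int_{(x,b_\de)}\psi\,\di\mu_+-1_{\{x>a_\de\}}\phi(x)\la_+(x)-1_{\{y<b_\de\}}\psi(y)\la_-(y),
\end{equation}
where integrals over empty intervals are zero. Take $(\phi,\psi)=(p,-q)$ and replace $x,y$ by the nearest points of $[a,b]$. This changes (\ref{gen}) by at most $C\om$, and only if $I^-_\de=1$ or $I^+_\de=1$. We include the change in $\ell^-$ if $I^-_\de=1$, and in $e^-$ otherwise. By (\ref{balance}) and $\mu_-((a,a_\de))=\de$, what remains equals
\begin{align*}
-\de&+I^-_\de\Big(p(x)\la_+(x)+\int_{y\wedge a_\de}^{a_\de}p\,\di\mu_-\Big)\\
&+\Big(\int_a^{a_\de}(1-p)\,\di\mu_-+\int_{x\vee b_\de}^bq\,\di\mu_+-I^+_\de\,q(y)\la_-(y)\Big).
\end{align*}
By (\ref{balance}), $p\la_+$ is nondecreasing on $[a,b]$, so the first bracket is at least $m_+$. In the second bracket, both integrals lie in $[0,\eta(\de)\de]$, and $q(y)\leq\eta(\de)$ if $I^+_\de=1$.
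\end{proof}

We now fix $\de_1,\om_1$ so small that, in addition,
\begin{equation}\label{small}
\eta(\de_1)\leq1/8\quad\mbox{and}\quad C_1(\eta(\de_1)+\om_1)\leq m/4.
\end{equation}
Define a martingale $W_\de=(W^-_\de,W^+_\de)$ by
\begin{equation}\label{mart}
W^\pm_\de(t):=F^\pm_\de(X_t)-F^\pm_\de(X_0)-\int_0^tGF^\pm_\de(X_u)\,\di u.
\end{equation}
Its coordinates jump at a bounded rate, and by at most one.

\subsection{The diffusive scaling limit}\label{S:diff}

The proof of Theorem~\ref{T:shape} has three ingredients. The first shows that few orders wait far from the edges.

\begin{lemma}[Exponential tails]\label{L:tail}
Let $0<\de\leq\de_1$.
\begin{enumerate}
\item One has $\int e^{c\de N_\de}\,\di\nu\leq C$.
\item Let $X$ be the stationary window model, or let $X_0$ be deterministic and $4C_1\om\leq\de$. Then there are $c',C'>0$, depending on $\de$ and the initial law, such that
\[
\P\Big[\sup_{u\in[t,t+T]}N_\de(X_u)\geq n\Big]\leq C'(T+1)e^{-c'n}\qquad(t,T,n\geq0).
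\]
\end{enumerate}
\end{lemma}

The second controls the time $\Theta_\de(T):=\int_0^T(I^-_\de+I^+_\de)(X_t)\,\di t$ spent with an empty side.

\begin{lemma}[Time at the boundary]\label{L:bdry}
For any initial law and $T\geq0$,
\[
\E\Big[\Theta_\de(T)+\sup_{t\in[0,T]}N_\de(X_t)\Big]\leq C\big(\E[N_\de(X_0)]+\sqrt T+\de T\big).
\]
\end{lemma}

The third identifies the noise. Its uniformity in the initial book will be important in Subsection~\ref{S:exp}.

\begin{lemma}[Invariance principle]\label{L:clt}
Let $n_k\to\infty$ and $\de_k\to0$. Let $X^k$ be models on intervals $K^k\supset J$ with $\om\leq\om_1$, and assume that $\E[N_{\de_k}(X^k_0)]=o(n_k^2)$. Then their martingales $\big(n_k^{-1}W_{\de_k}(n_k^2t)\big)_{t\geq0}$ converge in law to Brownian motion with covariance matrix $\Sigma$.
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{T:shape}]
Here $\om=0$. We use (\ref{mart}) also for $t<0$; the increments of $W_\de$ after any fixed time form a martingale. Lemma~\ref{L:tail}~(i) gives $\E[N_\de(X_t)]\leq C/\de$. By stationarity and Lemma~\ref{L:clt}, the processes $\eps W_\eps(\,\cdot\,/\eps^2)$ therefore converge in law to $B$. Along $\eps=\eps_n$, Skorohod's representation theorem gives a coupling in which this convergence is a.s.\ locally uniform. We extend the coupling to the books by means of their conditional laws.

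Fix $s,T>0$ and put $\de:=\eps s$. By (\ref{FNR}), (\ref{drift}) and (\ref{mart}),
\begin{equation}\label{sko}
H^{\eps,-}(s,t)-H^{\eps,-}(s,u)=\xi^\eps_t-\xi^\eps_u+L^\eps_t-L^\eps_u\qquad(u\leq t),
\end{equation}
where
\begin{align*}
\xi^\eps_t&:=\eps W^-_\de(t/\eps^2)-st+\eps R_\de(X_{t/\eps^2})+\eps\int_0^{t/\eps^2}e^-(X_v)\,\di v,\\
L^\eps_t&:=\eps\int_0^{t/\eps^2}(\ell^-I^-_\de)(X_v)\,\di v.
\end{align*}
We claim that $\xi^\eps_t$ converges to $\xi_t:=B^-_t-st$ in probability, uniformly on $[-T,T]$. For a cutoff equal to any fixed multiple of $\eps$, the bound of Lemma~\ref{L:bdry} on the time interval $[-T/\eps^2,T/\eps^2]$ is $O(1/\eps)$. We use this three times.

First, let $\bar\de:=\de\vee\eps$. The martingale $W_\de-W_\eps$ jumps only when an order between the two cutoffs is added or removed. This happens at rate at most $2\bar\de+C(I^-_{\bar\de}+I^+_{\bar\de})$. Its expected quadratic variation on our interval is thus $O(1/\eps)$, and $\eps\sup|W_\de-W_\eps|\to0$ in probability by Doob's inequality.

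Second, $|e^-|\leq C\eta(\de)(\de+I^+_\de)$. Hence the supremum of the absolute value of the integral term in $\xi^\eps$ has expectation $O(\eta(\de))$, which tends to zero.

Third, for fixed $\de'>0$ and small $\eps$, we have $\eps R_\de\leq\eta(\de')\eps N_\de+\eps N_{\de'}$. The supremum of the first term has expectation $O(\eta(\de'))$, uniformly in $\eps$. The supremum of the second tends to zero in probability by Lemma~\ref{L:tail}~(ii). Letting $\de'\downarrow0$ proves the claim.

The function $L^\eps$ is continuous and nondecreasing, and it grows only while $H^{\eps,-}(s,\cdot)=0$. So (\ref{sko}) implies Skorohod's reflection formula
\[
H^{\eps,-}(s,t)=\big(H^{\eps,-}(s,-T)+\xi^\eps_t-\xi^\eps_{-T}\big)\vee\sup_{u\in[-T,t]}(\xi^\eps_t-\xi^\eps_u)\qquad(t\geq-T).
\]
Let $t$ range over a fixed compact interval. The mean of $H^{\eps,-}(s,-T)$ is at most $C/s$, whereas $\xi_{-T}\to\infty$ a.s.\ as $T\to\infty$. Take first $T$ large and then $\eps$ small. With probability close to one, the first term on the right is then negative for all such $t$, and the supremum defining $H^-(s,t)$ is attained in $[-T,t]$. By the claim, $H^{\eps,-}(s,\cdot)\to H^-(s,\cdot)$ locally uniformly, in probability.

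The same holds for the other sign, in the same coupling, and for every $s>0$. The functions $H^{\eps,\pm}$ are nonincreasing in $s$ and $H^\pm$ is a.s.\ jointly continuous. Using a fine finite grid of values of $s$, we obtain uniform convergence on $D$. Finally, $H^\pm(\sigma_\pm^2s,0)=\sup_{u\geq0}(-B^\pm_{-u}-s\sigma_\pm^2u)$, and the substitution $t=\sigma_\pm^2u$ turns this into (\ref{mailbox}).
\end{proof}

\subsection{The critical exponent}\label{S:exp}

The events in Theorem~\ref{T:exp} are too rare to be seen in the scaling limit. We split them into many steps, in each of which the size of the book shrinks by a small fixed factor $r$. The next two lemmas show that one step has probability roughly $r^\ga$, whatever the book looks like at its start.

\begin{lemma}[Lower bound for one step]\label{L:low}
There are $T<\infty$ and $c_2\in(0,1)$ with the following property. For each $r\in(0,1)$ there is an $n_r\geq1$ such that the window model satisfies
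\[
\P\big[\Phi_\de(X_{Tn^2})\leq rn\big]\geq c_2r^\ga
\]
whenever $n\geq n_r$, $\de\leq1/n_r$ and $\Phi_\de(X_0)\leq n$.
\end{lemma}

For the upper bound we widen the quadrant slightly. For $0<\beta\leq c_1/2$, let
\[
\ti F^\pm_\de:=F^\pm_\de+\beta F^\mp_\de,\qquad\ti\Phi_\de:=\ti F^-_\de\vee\ti F^+_\de.
\]
Since $|F^\pm_\de|\leq N_\de$, Lemma~\ref{L:comp} gives
\begin{equation}\label{tiPhi}
\tfrac12c_1N_\de\leq\ti\Phi_\de\leq2N_\de.
\end{equation}

\begin{lemma}[Upper bound for one step]\label{L:up}
For each $\ga'\in(0,\ga)$, there are $\beta,\de_0,\om_0>0$ with $4C_1\om_0\leq\de_0\leq\de_1$, as well as $r\in(0,\frac12)$ and $n_*<\infty$, such that
\[
\E\Big[e^{-\ti\Phi_\de(X_{n^2})/(rn)};\ \sup_{u\in[0,n^2]}N_{\de_0}(X_u)\leq rn\Big]\leq r^{\ga'}e^{-\ti\Phi_\de(X_0)/n}
\]
whenever $\om\leq\om_0$, $n\geq n_*$, $\de\leq r/n$ and $X_0$ is deterministic.
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{T:exp}]
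The events in (i) and (ii) are $\{N_\de=0\}$ and $\{N_0(X_t)=0\}$.

\emph{Lower bounds.} Fix $r\in(0,1)$. Let $n\geq n_r$, $\de\leq1/n_r$ and $\Phi_\de(X_0)\leq n$. Let $k$ be the first integer with $r^kn<n_r$, so that $k\leq1+\log n/\log(1/r)$. Apply Lemma~\ref{L:low} successively at the scales $n,rn,\ldots,r^{k-1}n$. By the Markov property, with probability at least $(c_2r^\ga)^k$, we have $N_\de\leq n_r/c_1$ at time $Tn^2(1-r^{2k})/(1-r^2)$.

The time that then remains until $t(n):=1+Tn^2/(1-r^2)$ lies between $1$ and a constant depending on $r$. Suppose that the only arrivals in this period are $\lceil n_r/c_1\rceil$ sell orders below $a$ and as many buy orders above $b$. This event has probability bounded below in terms of $r$, and it forces $N_\de=0$. Hence, for some $c(r)>0$,
\begin{equation}\label{lower}
\P\big[N_\de(X_{t(n)})=0\big]\geq c(r)\,n^{-\ga-\zeta(r)},\qquad\zeta(r):=\frac{\log(1/c_2)}{\log(1/r)}.
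\end{equation}
For (ii), take $\de=0$ and solve $t(n)=t$. For (i), use stationarity and take $n=C/\de$, with $C$ so large that $\nu[N_\de\leq n]\geq1/2$; this is possible by Lemma~\ref{L:tail}. Both lower bounds follow, since $\zeta(r)\to0$ as $r\downarrow0$.

\emph{Upper bounds.} Fix $\ga'\in(2,\ga)$ and take the constants of Lemma~\ref{L:up}. Let $X$ be the stationary window model, or a model with $\om\leq\om_0$ started from a fixed finite book. Let $n$ be large, $\de\leq r/n$ and $t\geq2n^2$. Put $n_i:=r^in$, let $k$ be the largest integer with $n_k\geq\log^2n$, and set $t_i:=t-\sum_{j=i}^{k-1}n_j^2$. Then $t-2n^2\leq t_0<\cdots<t_k=t$. By Lemma~\ref{L:tail}~(ii), the event
\[
\mathcal G:=\big\{N_{\de_0}(X_u)\leq\tfrac12\log^2n\mbox{ for all }u\in[t_0,t]\big\}
\]
fails with a probability that decays faster than any power of $n$. On $\mathcal G$, we have $N_{\de_0}\leq rn_i$ during $[t_i,t_{i+1}]$ for each $i<k$. So the Markov property and $k$ applications of Lemma~\ref{L:up} give
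\[
\E\big[e^{-\ti\Phi_\de(X_t)/n_k};\mathcal G\big]\leq r^{k\ga'}\leq\Big(\frac{\log^2n}{rn}\Big)^{\ga'}.
\]
If $N_\de(X_t)\leq\log^2n$, then $\ti\Phi_\de(X_t)\leq2n_k$ by (\ref{tiPhi}). Therefore
\begin{equation}\label{upper}
\P\big[\{N_\de(X_t)\leq\log^2n\}\cup\mathcal G^{\rm c}\big]\leq n^{-\ga'+o(1)}.
\end{equation}
For (i), take $n=r/\de$. For (ii), take $\de=0$ and $n=\sqrt{t/2}$. Then let $\ga'\uparrow\ga$.

\emph{Transience.} Keep $\ga'>2$ fixed. Use (\ref{upper}) with $\de=0$ and $n=\sqrt{t/2}$, at integer times $t$. These bounds are summable. Any order that is counted by $N_0$ but lies outside $J$ is also counted by $N_{\de_0}$. By the Borel-Cantelli lemma, $J$ therefore contains at least $\frac12\log^2n$ orders at every large integer time $t$. By the same lemma, fewer than $\frac14\log^2n$ orders arrive during $[t,t+1]$ for all large $t$. This proves (iii) for the model on any $K\supset J$ with $\om\leq\om_0$, including the window model.

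For the full model, choose such a $K$ that contains $[a,b]$. By Lemma~\ref{L:confine} below, there is a.s.\ an integer $T$ after which $M^-$ and $M^+$ stay in $K$. From then on, the orders in $K$ coincide with the model on $K$ started at time $T$ from the same orders. There are countably many possible $T$, so (iii) follows.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{P:values}]
Take $0<a<b<1$ and continuous functions $P,Q$ on $[a,b]$, where $P$ decreases strictly from $\frac12$ to $0$ and $Q$ increases strictly from $0$ to $\frac12$. With $S=P+Q$, define
\[
\la_+(x):=\exp\int_x^b\frac{\di P}S,\qquad\la_-(x):=\exp\Big(-\int_a^x\frac{\di Q}S\Big).
\]
Extend these to continuous, strictly monotone functions on $[0,1]$ with $\la_+(0)=\la_-(1)=0$. Then (\ref{dPQ}) holds, so $S\la_-\la_+$ is constant, with value $m_+/2=m_-/2$. It follows that $\int_J\di\mu_\pm/(\la_\mp\la_\pm^2)=1/m_\pm$. Thus (\ref{window}) holds with $V=1$ and $\theta=\frac12$, and $P,Q$ are the functions of Subsection~\ref{S:weights}. The area $\kappa=\int P\,\di Q$ can be any number in $(0,\frac14)$. Hence $-\rho=(1-4\kappa)/(1+4\kappa)$ can be any number in $(0,1)$.

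In the uniform model, $1-a=b=V=1/z$ by \cite[Lemma~7]{Swa18}. In the variable $l=\log(x/(1-x))$, the window is $(-z,z)$. Integration gives $P=c_0(1-l+e^{-l})$ and $Q=c_0(1+l+e^l)$, with $c_0=V(1-V)/2$. So
\[
\kappa=c_0^2\int_{-z}^z(1-l+e^{-l})(1+e^l)\,\di l=c_0^2\big(4z+4\sinh z-z^2\big),
\]
where we used $\int_{-z}^zle^l\,\di l=(z-1)e^z+(z+1)e^{-z}=z^2$.
\end{proof}

\subsection{Proof of the lemmas}\label{S:lemmas}

\begin{proof}[Proof of Lemma~\ref{L:tail}]
Let $X_0$ be deterministic and $4C_1\om\leq\de$. Write $y^+:=y\vee0$ and $\chi(y):=e^{y^+}-y^+$. Then
\[
\tfrac12e^{y^+}\leq\chi(y)\leq e^{y^+},\qquad\chi'(y)=e^{y^+}-1,\qquad0\leq\chi''(y)\leq e^{y^+}\quad(y\neq0).
\]
Put $y:=h\de F^-_\de$ and $f:=\chi(y)$, where $h>0$ is a small constant with $h\de_1\leq1$. If $\chi'(y)\neq0$, then $F^-_\de>0$, so $I^-_\de=0$. In that case $GF^-_\de\leq-\de/2$ by (\ref{drift}) and (\ref{small}). For small enough $h$, Taylor's formula now gives
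\[
Gf\leq-\tfrac12h\de^2(e^{y^+}-1)+Ch^2\de^2e^{y^+}\leq\tfrac14h\de^2(2-f).
\]
Dynkin's formula applies, because the change in $F^-_\de$ is bounded by the Poisson number of arrivals. It yields $\E[f(X_t)]\leq2+e^{-h\de^2t/4}f(X_0)$. The same holds for $F^+_\de$. By Lemma~\ref{L:comp},
\[
\E\big[e^{c_1h\de N_\de(X_t)}\big]\leq8+4e^{N_\de(X_0)}\qquad(t\geq0).
\]
Start the window model from the empty book and let $t\to\infty$. Proposition~\ref{P:steady} and Fatou's lemma give (i). For (ii), cover $[t,t+T]$ by at most $T+1$ unit intervals. On each of them, $N_\de$ is at most its initial value plus the number of arrivals, and both have exponential tails.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{L:bdry}]
Let $\Theta^\pm(t):=\int_0^tI^\pm_\de(X_u)\,\di u$ and
\[
U:=N_\de(X_0)+\max_\pm\sup_{t\in[0,T]}|W^\pm_\de(t)|+\de T.
\]
At any time $t\leq T$ with $I^-_\de(X_t)=1$, we have $F^-_\de(X_t)\leq0$. So (\ref{drift})--(\ref{mart}) give
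\[
\tfrac m2\Theta^-(t)\leq U+\tfrac m4\Theta^+(T).
\]
As $\Theta^-$ grows only at such times, the inequality also holds for $t=T$. Adding its mirror image, we get $\Theta_\de(T)\leq8U/m$. Inserting this in (\ref{drift}) and (\ref{mart}) shows that $F^\pm_\de(X_t)\leq CU$ for $t\leq T$. Hence $N_\de(X_t)\leq CU$ by Lemma~\ref{L:comp}. By Doob's inequality, the martingale term in $U$ has mean at most $C\sqrt T$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{L:clt}]
We drop the index $k$. The rescaled martingales have jumps of order at most $1/n$. By the martingale central limit theorem \cite[Thm~7.1.4]{EK86}, it suffices to show that the predictable covariation matrix satisfies
\begin{equation}\label{qv}
n^{-2}\langle W_\de\rangle_{n^2t}\to t\Sigma\quad\mbox{in probability, for each }t\geq0.
\end{equation}
Let $x,y$ be the points of $[a,b]$ nearest to $M^-,M^+$. For bounded weights that are constant on $[0,a]$ and on $[b,1]$, set
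\[
{\rm In}(\phi,\psi):=\int_a^y\phi\,\di\mu_-+\int_x^b\psi\,\di\mu_+,\qquad{\rm Out}(\phi,\psi):=\phi(x)\la_+(x)+\psi(y)\la_-(y).
\]
Write $\approx$ for equality up to an error bounded by $C(\de+I^-_\de+I^+_\de)$. Up to such errors, In and Out are the weighted rates at which orders enter and leave $X^{[\de]}$; compare (\ref{gen}). In particular, $G\langle\phi,\psi\rangle_\de\approx({\rm In}-{\rm Out})(\phi,\psi)$.

When an order at price $u$ enters or leaves $X^{[\de]}$, the martingale $W_\de$ jumps by $\pm(w,w-1)$. Here $w=p(u)$ for a bid and $w=q(u)$ for an ask. Using column vectors $v:=(\theta,\theta-1)^\top$ and $\mathbf1:=(1,1)^\top$, the jump is $\pm(v+(w-\theta)\mathbf1)$. With $\Gamma:={\rm In}+{\rm Out}$, it follows that
\begin{equation}\label{rate}
\frac{\di}{\di t}\langle W_\de\rangle_t\approx\Gamma(1,1)\,vv^\top+\Gamma(P,-Q)\,(v\mathbf1^\top+\mathbf1v^\top)+\Gamma(P^2,Q^2)\,\mathbf1\mathbf1^\top.
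\end{equation}
The first coefficient is $\Gamma(1,1)=\la_-(a)+\la_+(b)=2V$. By (\ref{balance}), $\Gamma(p,q)=2\theta V$, so the second coefficient is zero.

The third coefficient is not constant. We show that, up to the permitted error, it is a constant plus the drift of another weighted count. Let
\[
A(u):=\int_0^uP\,\di Q,\qquad\phi:=2A-2PQ-P^2,\qquad\psi:=-2A-Q^2.
\]
Then
\begin{align*}
\Gamma(P^2,Q^2)-({\rm In}-{\rm Out})(\phi,\psi)
={}&2\Big[\int_a^y(PS-A)\,\di\mu_--A(y)\la_-(y)\Big]\\
&+2\Big[\int_x^b(Q^2+A)\,\di\mu_++(A-PQ)(x)\la_+(x)\Big].
\end{align*}
The two brackets have differentials $P(S\,\di\mu_--\la_-\di Q)$ and $-Q(S\,\di\mu_++\la_+\di P)$, which vanish by (\ref{dPQ}). The first bracket is $0$ at $y=a$, and the second is $\kappa V$ at $x=b$. With $\Psi:=\langle\phi,\psi\rangle_\de$, we conclude that $\Gamma(P^2,Q^2)\approx2\kappa V+G\Psi$. Since $\Sigma=2V(vv^\top+\kappa\mathbf1\mathbf1^\top)$, formula (\ref{rate}) becomes
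\[
\frac{\di}{\di t}\langle W_\de\rangle_t\approx\Sigma+G\Psi(X_t)\,\mathbf1\mathbf1^\top.
\]
Integrate this up to time $T=n^2t$. The errors contribute at most $C(\de T+\Theta_\de(T))$. The integral of $G\Psi$ equals $\Psi(X_T)-\Psi(X_0)$ minus a martingale of variance at most $CT$, and $|\Psi|\leq CN_\de$. By Lemma~\ref{L:bdry}, all these terms are $o(n^2)$ in $L^1$. This proves (\ref{qv}).
\end{proof}

For the last two lemmas we need a classical estimate. Let $B'$ be a driftless planar Brownian motion, started at the origin, whose coordinates have positive variances and correlation $\rho'\in(-1,1)$. Put $g:=\pi/\arccos(-\rho')$. Then, with constants depending on the covariance,
\begin{equation}\label{wedge}
cy^g\leq\P\Big[\max_\pm\sup_{u\in[0,1]}B'^{\,\pm}_u<y\Big]\leq Cy^g\qquad(0<y\leq1).
\end{equation}
Indeed, a linear map that makes $B'$ standard turns a quadrant into a wedge of angle $\pi/g$. Standard Brownian motion started inside this wedge stays there until time $t$ with probability asymptotic to a positive constant times $t^{-g/2}$; see \cite{Spi58,BS97}. Brownian scaling gives (\ref{wedge}).

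\begin{proof}[Proof of Lemma~\ref{L:low}]
Since $\om=0$, formula (\ref{drift}) shows that $GF^\pm_\de\leq0$ whenever $F^\pm_\de>0$. A period during which $F^\pm_\de>0$ begins either at time zero or with a jump to a value at most one. Hence
\begin{equation}\label{path}
F^\pm_\de(X_t)\leq\big(n+W^\pm_\de(t)\big)\vee\Big(1+\sup_{u\in[0,t]}\big(W^\pm_\de(t)-W^\pm_\de(u)\big)\Big).
\end{equation}
Let $T\geq2$ and $B'_u:=B_T-B_{T-u}$ for $u\in[0,T]$. This is again a Brownian motion with covariance $\Sigma$. Let $\mathcal E$ be the event that both coordinates of $B'$ stay below $r/2$ and end below $-1$.

By (\ref{wedge}), the probability that both stay below $r/2$ is at least $c(r/\sqrt T)^\ga$. The probability that they do so, while one of them ends in $[-1,1]$, is at most $C(r/\sqrt T)^\ga T^{-1/2}$. To see this, apply (\ref{wedge}) on $[0,T/2]$ and bound the Gaussian density of the remaining increment. For a large $T$ that does not depend on $r$, we get $\P[\mathcal E]\geq2c_2r^\ga$ with some $c_2\in(0,1)$.

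The event $\mathcal E$ is defined by strict inequalities for continuous functionals of the path. If $n^{-1}W_\de(n^2\,\cdot\,)$ satisfies them and $rn\geq2$, then $\Phi_\de(X_{Tn^2})\leq rn$ by (\ref{path}). If no $n_r$ had the required property, there would be counterexamples with $n\to\infty$, $\de\to0$ and $N_\de(X_0)\leq n/c_1$. This contradicts Lemma~\ref{L:clt} and the portmanteau theorem.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{L:up}]
Let $\ga_\beta$ be the exponent in (\ref{wedge}) for the Brownian motion $\ti B^\pm:=B^\pm+\beta B^\mp$. It tends to $\ga$ as $\beta\downarrow0$. Fix $\beta\leq c_1/2$ and $j>1$ such that $\ga'':=(1-1/j)\ga_\beta>\ga'$. Then choose $\de_0\leq\de_1$ and $\om_0\leq\om_1$ with
\[
\eta(\de_0)\leq\beta/2,\qquad C_1(\eta(\de_0)+\om_0)\leq\beta m/2,\qquad4C_1\om_0\leq\de_0.
\]
We take $n_*\geq1\vee\de_0^{-1}$, so that $\de\leq\de_0$. By (\ref{FNR}) and (\ref{drift}),
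\begin{equation}\label{sub}
\ti F^\pm_\de\geq\beta N_\de-2R_\de\geq-2N_{\de_0}\qquad\mbox{and}\qquad G\ti F^\pm_\de\geq-2\de.
\end{equation}
In the second inequality, the terms $\beta\ell^\mp I^\mp_\de$ and $\ell^\pm I^\pm_\de$ absorb the negative parts of $e^\pm$ and $\beta e^\mp$, respectively.

Write $\ti W^\pm:=W^\pm_\de+\beta W^\mp_\de$ and
\begin{gather*}
z:=\ti\Phi_\de(X_0)/n,\qquad z':=\ti\Phi_\de(X_{n^2})/n,\\
D:=\frac1n\max_\pm|\ti W^\pm(n^2)|,\qquad Z:=\frac1n\max_\pm\sup_{u\in[0,n^2]}\big(\ti W^\pm(n^2)-\ti W^\pm(u)\big).
\end{gather*}
All four quantities are nonnegative. The jumps of $\ti W^\pm$ have bounded size and rate, so $\E[e^{h\ti W^\pm(t)}]\leq\exp(Ch^2e^{2|h|}t)$ for all real $h$. Thus each exponential moment of $D$ is bounded, uniformly in $n\geq1$, $\de$, $K$ and $X_0$.

Let $r\in(0,\frac12)$, and let $\mathcal A$ be the event that $N_{\de_0}\leq rn$ throughout $[0,n^2]$. Since $2\de n^2\leq2rn$, (\ref{sub}) gives
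\begin{equation}\label{zz}
z'\geq z-D-1\quad\mbox{always},\qquad z'\geq Z-4r\quad\mbox{on }\mathcal A.
\end{equation}
Suppose first that $z>\ga''\log(1/r)$. As $z'/r\geq2z'$,
\[
\E[e^{-z'/r}]\leq e^{-2z}\,\E[e^{2D+2}]\leq Cr^{\ga''}e^{-z}.
\]
Suppose next that $z\leq\ga''\log(1/r)$. We use $z'/r\geq z'+z'/(2r)$, both bounds in (\ref{zz}), H\"older's inequality and $Z\geq0$. This gives
\[
\E[e^{-z'/r};\mathcal A]\leq e^{3-z}\,\E\big[e^{D-Z/(2r)}\big]\leq e^{3-z}\,\E[e^{jD}]^{1/j}\,\E\big[e^{-Z/(2r)}\big]^{1-1/j}.
\]
For fixed $r$, we now have $N_\de(X_0)=O(n)$ by (\ref{tiPhi}). Lemma~\ref{L:clt} applies to arbitrary sequences of such data. Therefore $\E[e^{-Z/(2r)}]$ converges as $n\to\infty$, uniformly in $\de$, $K$ and $X_0$, to the same expectation with $Z$ replaced by $Z_\infty:=\max_\pm\sup_{u\in[0,1]}(\ti B^\pm_1-\ti B^\pm_u)$. By time reversal and (\ref{wedge}),
\[
\E\big[e^{-Z_\infty/(2r)}\big]=\int_0^\infty e^{-y}\,\P[Z_\infty<2ry]\,\di y\leq C(\beta)\,r^{\ga_\beta}.
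\]
In both cases we obtain $\E[e^{-z'/r};\mathcal A]\leq C'r^{\ga''}e^{-z}$ for all $n\geq n_*(r)$, where $C'$ does not depend on $r$. It remains to choose $r$ so small that $C'r^{\ga''}\leq r^{\ga'}$.
\end{proof}

\subsection{Ergodicity}\label{S:erg}

We prove Proposition~\ref{P:steady} by placing the process between two positive recurrent models. For the full model, we first have to keep the best quotes close to the window. For densities bounded above and below, a result of this type is in \cite[Thms~2.1 and 2.2]{KY18}.

\begin{lemma}[Confinement]\label{L:confine}
Let $K\subset(0,1)$ be an open interval containing $[a,b]$. In the full model started from a finite book, a.s.\ both $M^-(X_t)$ and $M^+(X_t)$ lie in $K$ for all large $t$.
\end{lemma}

\begin{proof}
Let $\hat p$ equal $p$ on $[0,b]$ and $\theta V/\la_+$ on $[b,1]$. Let $\hat q$ equal $q$ on $[a,1]$ and $1-(1-\theta)V/\la_-$ on $[0,a]$. Both take values in $[0,1]$. Put $\hat F(X):=\sum_{u\in X^-}\hat p(u)-\sum_{u\in X^+}\hat q(u)$. With $x=M^-$ and $y=M^+$,
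\[
G\hat F=\Big[\int_0^y\hat p\,\di\mu_-+\hat q(y)\la_-(y)\Big]-\Big[\int_x^1\hat q\,\di\mu_++\hat p(x)\la_+(x)\Big].
\]
By (\ref{balance}), the first bracket equals $\la_-(0)-V+\theta V$ for $y\leq b$, and it is larger for $y>b$. The second equals $\theta V$ for $x\geq a$, and it is at most $\theta V$ for $x<a$ because $\hat q\leq1$. So $G\hat F\geq\mu_-([0,a])$.

The number of bids is at least $\hat F$. By the strong law for martingales, it is therefore at least $\mu_-([0,a])t-o(t)$ at time $t$, a.s. At most $\mu_-([0,K_-])t+o(t)$ of these bids lie in $[0,K_-]$. Hence $M^->K_-$ eventually. By symmetry, $M^+<K_+$ eventually, and always $M^-<M^+$.
\end{proof}

Let $X$ and $X'$ be books on $K$ and $K'$, where $K'_-\leq K_-<K'_+\leq K_+$. Write $X\preceq X'$ if every bid of $X'$ in $K$ is a bid of $X$, and every ask of $X$ in $K'$ is an ask of $X'$.

\begin{lemma}[Monotonicity]\label{L:mon}
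If the models on $K$ and $K'$ receive the same orders, then the relation $\preceq$ is preserved.
\end{lemma}

\begin{proof}
The relation implies $M^+(X')\leq M^+(X)$. Consider a buy order at price $u$. If $u<M^+(X')$, it becomes a bid in each model whose interval contains $u$. Otherwise $X'$ gains no bid and loses at most its lowest ask. If that ask also belongs to $X$, then it is the lowest ask of $X$ and is removed there as well. Any other change in $X$ adds a bid or removes an ask, which preserves the relation. Sell orders are symmetric.
\end{proof}

We recall the following from \cite[Thm~1, Prop.~2 and Thm~3]{Swa18}. Let $0<K_-<K_+<1$ and $\Lambda_\pm(K)>0$. Then the model on $K$, started from any finite book, converges in total variation to an invariant law $\nu_K$ on finite books. The functions $f^K_-(x):=\nu_K[M^-\leq x]$ and $f^K_+(x):=\nu_K[M^+\geq x]$ are continuous and solve Luckock's equation
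\begin{equation}\label{Luckock}
\la_+\,\di f^K_-=f^K_+\,\di\mu_-,\qquad\la_-\,\di f^K_+=-f^K_-\,\di\mu_+,\qquad f^K_-(K_+)=f^K_+(K_-)=1.
\end{equation}
It follows that $\la_+f^K_-+\la_-f^K_+$ is a constant $c_K$, and that
\[
\frac{f^K_-(x)}{\la_-(x)}=\frac1{\la_-(K_+)}-c_K\int_x^{K_+}\frac{\di\mu_-}{\la_+\la_-^2},\qquad
\frac{f^K_+(x)}{\la_+(x)}=\frac1{\la_+(K_-)}-c_K\int_{K_-}^x\frac{\di\mu_+}{\la_-\la_+^2}.
\]
The left-hand sides add up to $c_K/(\la_-(x)\la_+(x))$. Solving for $c_K$, we see that $f^K_\pm(x)$ depends continuously on the endpoints of $K$.

\begin{proof}[Proof of Proposition~\ref{P:steady}]
For $x\in J$, assumption (\ref{window}) gives
\[
\Lambda_-\big((x,b)\big)=\int_a^x\Big(\frac1{\la_+}+\frac1{m_-}\Big)\frac{\di\mu_-}{\la_-^2}>0,\qquad
\Lambda_+\big((x,b)\big)=\int_a^x\Big(\frac1{\la_-}-\frac1V\Big)\frac{\di\mu_+}{\la_+^2}>0.
\]
By symmetry, $\Lambda_\pm((a,x))>0$ as well. We can therefore choose $x_i\downarrow a$, $y_i\uparrow b$ and small $h_i\downarrow0$, with $x_1<y_1$, such that $\Lambda_\pm>0$ for the intervals
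\[
K^i:=(x_i,b+h_i)\quad\mbox{and}\quad L^i:=(a-h_i,y_i).
\]

If $X$ is the window model, let $T_i:=0$ and let $\mathcal E_i$ be the sure event. If $X$ is the full model, let $\mathcal E_i$ be the event that $M^\pm$ stay in $(a-h_i,b+h_i)$ from time $T_i$ on. By Lemma~\ref{L:confine}, we can choose a deterministic $T_i$ with $\P[\mathcal E_i]\geq1-1/i$.

At time $T_i$, start a model $Y^i$ on $K^i$ with the bids of $X_{T_i}$ in $K^i$ and no asks. Start also a model $Z^i$ on $L^i$ with the asks of $X_{T_i}$ in $L^i$ and no bids. Both initial books are finite, and both models receive the same orders as $X$. By Lemma~\ref{L:mon}, $Y^i_t\preceq Z^i_t$ for $t\geq T_i$. On $\mathcal E_i$, the same lemma gives $Y^i_t\preceq X_t\preceq Z^i_t$, where for the full model we restrict $X_t$ to $(a-h_i,b+h_i)$.

Fix $z\in J$ and take $i$ so large that $x_i<z<y_i$. Let $U_t\geq U'_t$ be the numbers of bids above $z$ in $Y^i_t$ and $Z^i_t$. On $\mathcal E_i$, the corresponding number for $X_t$ lies between them. In particular, it is tight as $t\to\infty$, since $U_t$ converges in law and $i$ can be taken arbitrarily large.

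Let $\pi_j>0$ be the probability that exactly $j$ orders arrive in a unit time interval, all of them sell orders below $a-h_1$. Then
\[
\pi_j\,\P[U'_t=j<U_t]\leq\P[U'_{t+1}=0<U_{t+1}]\ \underset{t\to\infty}{\longrightarrow}\ f^{L^i}_-(z)-f^{K^i}_-(z).
\]
The limit tends to zero as $i\to\infty$, because both intervals converge to $J$. Together with tightness and the inclusions above, this shows that $X_t$ and $Y^i_t$ have the same bids above $z$ with probability tending to one, as first $t\to\infty$ and then $i\to\infty$. The mirror argument shows that $Y^i_t$, $X_t$ and $Z^i_t$ have the same asks below $z$, in the same sense. Thus, for each $\de>0$,
\[
\lim_{i\to\infty}\limsup_{t\to\infty}\P\big[X_t^{[\de]}\neq(Y^i_t)^{[\de]}\big]=0.
\]
Consequently, the laws of $X^{[\de]}$ under $\nu_{K^i}$ form a Cauchy sequence in total variation, and the law of $X_t^{[\de]}$ converges to its limit. This limit is the same for both models and all permitted initial books. The limits are consistent in $\de$. Since they arise from the window model, they define a law $\nu$ on books on $J$.

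It remains to prove invariance. Let $X$ be the window model and fix $s>0$ and a small $\de>0$. Suppose that no order with price in $[a,a_\de]\cup[b_\de,b]$ arrives during $(t,t+s]$. Then $X^{[\de]}_{t+s}$ is a function of $X_t^{[\de]}$ and the orders that arrive in this period. The excluded event has probability tending to zero as $\de\downarrow0$, uniformly in $t$. Letting $t\to\infty$ and then $\de\downarrow0$, we find that the process started from $\nu$ has law $\nu$ at time $s$. Uniqueness follows from the convergence for every initial book.
\end{proof}

\end{document}
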